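# Estimating Monte Carlo variance from interacting Markov chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple-chain estimators of Monte Carlo variance, such as replicated batch means (RBM), are designed for independent chains. In an ensemble sampler each chain moves by consulting a fixed number of randomly chosen companions, and these estimators then ignore the correlation between chains. We determine, up to a constant factor, how many chains make this safe in the worst case. Assume that every move leaves the target invariant, and that the kernel obtained by drawing the companions from the target has $L^2$ relaxation time $\tau$. For a stationary run of length $n$, order $\tau\log n$ chains suffice. Under a fourth-moment condition and with batches much longer than $\tau$, the pooled mean obeys the central limit theorem for independent chains, RBM is consistent, and its confidence regions attain nominal coverage. The bounds do not involve the dimension of the state space, and they need neither reversibility, nor a smooth interaction, nor an irreducible ensemble. Conversely, for each $\tau\ge2$ there is a four-state sampler whose coverage tends to zero, for every batch size, when at most $(\tau/5)\log n$ chains are used. For samplers updated in two halves, the coverage result extends to independent starting values whose density relative to the target is bounded above and below. The burn-in and the number of chains needed for this extension are polynomial in $\tau$ and the density bound, up to logarithmic factors.

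## 1 Introduction

Many parallel implementations of Markov chain Monte Carlo (MCMC) let their chains share information. In adaptive direction sampling (Gilks et al., 1994), differential evolution (ter Braak, 2006), the stretch move (Goodman and Weare, 2010) and the side move (Chen, 2025), each chain builds its proposal from the current states of one or two others. Such ensemble samplers adjust to the shape of the target with little tuning, and they are widely used through the `emcee` software (Foreman-Mackey et al., 2013). The theory of multiple-chain output analysis, however, assumes that the chains are independent.

Let $F$ be the target distribution on a space $\mathcal X$, let $h:\mathcal X\to\mathbb R^p$, and suppose that $\mu=\int h\,dF$ is of interest. From $m$ chains $\{X_{k,t}\}$ of length $n$ we form
$$
\hat\mu_k=\frac1n\sum_{t=1}^n h(X_{k,t}),\qquad \hat\mu=\frac1m\sum_{k=1}^m\hat\mu_k .
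$$
For independent chains that satisfy a central limit theorem (CLT), $\hat\mu$ is approximately $N_p(\mu,\Sigma/(mn))$, where $\Sigma$ is the asymptotic covariance matrix of one chain. Argon and Andradóttir (2006) estimate $\Sigma$ by pooling the batch means of all chains. Gupta and Vats (2020) extend this replicated batch means (RBM) estimator to multivariate MCMC. They prove strong consistency and show that, under positive autocorrelation, it underestimates less than the average of the single-chain estimators.

The chains of a stationary ensemble sampler are independent at each fixed time, but they are correlated across time. The variance of $\hat\mu$ therefore contains $m(m-1)$ cross-covariances that RBM leaves out. Sprungk et al. (2023) show by example that chains remain correlated at nonzero lags. Albert et al. (2026) point out that averaging single-chain autocorrelation times omits these contributions. Following Goodman and Weare (2010), one can instead analyze the ensemble average as a single time series, but this gives up a factor of $m$ in the number of batches.

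Mean-field theory suggests that the dependence should fade as $m$ grows. Clarté et al. (2019) prove this over a fixed time horizon for Lipschitz interactions, and Vaes (2024) does so for an ensemble Langevin sampler. Coupling arguments for jump processes (Graham and Méléard, 1997) avoid smoothness by tracking the set of chains that have influenced a given chain. That set grows exponentially, so they cover run lengths of order $\log m$. An error bar needs a run of many relaxation times, by which time every chain has typically influenced every other.

We show that the run length may in fact be exponential in $m$. Suppose each move leaves $F$ invariant and uses a fixed number of randomly chosen companions. Let $\tau$ be the $L^2$ relaxation time of the single chain whose companions are fresh draws from $F$. For a stationary run, under a fourth-moment condition and with batches much longer than $\tau$, we prove that RBM confidence regions are asymptotically valid once
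$$
m\ \ge\ \text{constant}\times\tau\log n .
$$
No ergodicity of the ensemble is assumed. A four-state example shows that the order $\tau\log n$ cannot be lowered. For samplers updated in two halves, we also allow independent starting values whose density relative to $F$ is bounded above and below. This costs a burn-in and a number of chains that are polynomial in $\tau$ and the density bound, up to logarithms.

Our proofs combine the martingale approximation of Gordin and Lifšic (1978), the resolvent norms of Kipnis and Varadhan (1986), the forward–backward decomposition of Lyons and Zheng (1988), and Hoeffding's (1963) representation of U-statistics. Together they reduce all feedback between the chains to a static estimate in which the companions are frozen and independent.

Section 2 describes the samplers and estimators and states the results. Section 3 gives three examples, and Section 4 discusses limitations. All proofs are in the appendix.

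## 2 Batch-means estimators for interacting chains

### 2.1 Ensemble samplers

Let $\mathcal X$ be a standard Borel space and fix an integer $r\ge1$. Let $\{K_y:y\in\mathcal X^r\}$ be a jointly measurable family of Markov kernels, each leaving $F$ invariant. Divide the $m$ chains into $J\ge2$ groups, none containing more than $m/2$ chains.

A *sweep* updates the groups in a fixed order. When a group is updated, each of its chains independently does the following.

1. It draws an ordered $r$-tuple of distinct chains from outside the group, uniformly at random.
2. It reads their current states $y$ and moves according to $K_y$.

Let $X_{k,t}$ be the state of chain $k$ after $t$ sweeps. Every group update preserves the product measure $F^m$.

The case $J=2$ is the parallel scheme of Foreman-Mackey et al. (2013), and $J=m$ is the sequential scheme of Goodman and Weare (2010). The stretch move has $r=1$. The side move, and differential evolution with a random sign on the difference vector, have $r=2$.

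Define the *averaged kernel*
$$
\bar K=\int K_y\,F^r(dy).
$$
It is the kernel of an ordinary single chain. Write $\|\cdot\|$ and $\|\cdot\|_4$ for the norms of $L^2(F)$ and $L^4(F)$.

**Assumption 1.** For some $\tau\ge1$, $\|\bar Kf\|\le(1-1/\tau)\|f\|$ for all $f\in L^2(F)$ with mean zero.

Individual kernels $K_y$ may be reducible, and they may depend on $y$ in any measurable way. From now on, $\Sigma$ is the asymptotic covariance matrix of $h$ along the stationary chain with kernel $\bar K$.

**Assumption 2.** The ensemble starts from $F^m$.

Theorem 4 relaxes this assumption. Next, let $T\ge\tau$ be an integer such that the transition operator of $T$ sweeps at least halves the $L^2(F^m)$ norm of every mean-zero function. The choice $T=\infty$ is always allowed.

**Assumption 3.** $n\ge\tau$ and
$$
m\ \ge\ 24\,r\tau\log\frac{J\min\{n,T\}}{\tau}.
$$

For fixed $r$, this holds for every $J\le m$ when $m$ exceeds a constant multiple of $\tau\log(2n)$.

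### 2.2 Replicated batch means and other multiple-chain estimators

Let $n=ab$, and let $\bar Y_{k,l}$ be the mean of $h$ over the $l$th batch of $b$ consecutive values in chain $k$. The RBM estimator is
$$
\hat\Sigma_R=\frac{b}{am-1}\sum_{k=1}^m\sum_{l=1}^a(\bar Y_{k,l}-\hat\mu)(\bar Y_{k,l}-\hat\mu)^T .
$$
With $a=1$ it becomes the between-chain estimator $\hat\Sigma_N$ of Brooks and Gelman (1998). For $a\ge2$, let $\hat\Sigma_A$ be the average of the $m$ single-chain batch means estimators. The analysis of variance identity in Gupta and Vats (2020) reads
$$
(am-1)\hat\Sigma_R=m(a-1)\hat\Sigma_A+(m-1)\hat\Sigma_N .\tag{1}
$$
Error bounds for RBM therefore carry over to $\hat\Sigma_N$ and $\hat\Sigma_A$. They also carry over to the lugsail estimators of Vats and Flegal (2022), which are fixed linear combinations over two batch sizes.

### 2.3 Main results

Throughout, $C$ denotes an absolute constant whose value may change. Fix $v\in\mathbb R^p$ with $\sigma_v^2=v^T\Sigma v>0$. Our first result says that any collection of chains has nearly the variance it would have under independence. Theorems 1 and 2 are proved in Appendix A.2.

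**Theorem 1.** *Let Assumptions 1–3 hold and let $h$ have finite second moments under $F$. For a nonempty set $I$ of chains, let $\hat\mu_I=|I|^{-1}\sum_{k\in I}\hat\mu_k$. Then*
$$
\Big|\,|I|\,n\,\mathrm{Var}(v^T\hat\mu_I)-\sigma_v^2\Big|\le C\sigma_v^2\left(\sqrt{\frac{r\tau}{m}}+\sqrt{\frac\tau n}\right).
$$

Comparing a single chain with the whole ensemble bounds the total effect of the omitted cross-covariances. For the next result, define
$$
\kappa_v=\frac{\tau\,\|v^T(h-\mu)\|_4^2}{\sigma_v^2},\qquad
\eta_b=\kappa_v\sqrt{\frac{r\tau}{m}}+\sqrt{\frac{\tau}{b}} .
$$
The quantity $\kappa_v$ is finite when $h$ has four moments. It is of order one when $v^Th$ has bounded kurtosis and an autocorrelation time of order $\tau$.

**Theorem 2.** *Let Assumptions 1–3 hold and let $h$ have finite fourth moments under $F$. Then*
$$
\sup_x\Big|\Pr\Big(\frac{\sqrt{mn}\,v^T(\hat\mu-\mu)}{\sigma_v}\le x\Big)-\Phi(x)\Big|\le C\eta_n^{2/5},
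$$
*where $\Phi$ is the standard normal distribution function. For every batch size $b\ge\tau$ dividing $n$,*
$$
\mathrm E\big|v^T\hat\Sigma_Rv-\sigma_v^2\big|\le C\sigma_v^2\,\eta_b .
$$

**Corollary 1.** *Consider a sequence of targets, samplers and functions with $p$ fixed and $\Sigma$ positive definite, each satisfying Assumptions 1–3. Let $\kappa=\sup_{v\ne0}\kappa_v$. If $b/\tau\to\infty$ and $\kappa^2r\tau/m\to0$, then*
$$
\Pr\Big(mn(\hat\mu-\mu)^T\hat\Sigma_R^{-1}(\hat\mu-\mu)\le\chi^2_{1-\alpha,p}\Big)\to1-\alpha .
$$
*The condition $\kappa^2r\tau/m\to0$ is automatic if $\kappa$ is bounded and Assumption 3 holds with $T=\infty$.*

*Remark 1.* If $T<\infty$ and $m\ge24r\tau\log(JT/\tau)$, Theorems 1 and 2 hold for all $n\ge\tau$. Thus even a very crude bound on the convergence of the ensemble enters only through its logarithm.

The next theorem shows that Assumption 3 has the right order. The sampler is described in Section 3.3, and the proof is in Appendix A.3.

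**Theorem 3.** *For every $\tau\ge2$ there is a sampler on four states, with $r=1$, $J=2$ and reversible kernels $K_y$, that satisfies Assumption 1 and has the following property. There is a bounded real function $h$ with $\kappa\le4$ such that, under Assumption 2, for all even $m$, all $n$, all $b$ dividing $n$ and all $c>0$,*
$$
\Pr\Big(|\hat\mu-\mu|\le c\sqrt{\hat\Sigma_R/(mn)}\Big)\le C(1+c^2)\,\frac{\tau^4m\,e^{4m/\tau}}{n}.
$$
*In particular, coverage tends to zero for every batch size if $n\to\infty$ with $\tau\le n^{1/30}$ and $m\le(\tau/5)\log n$.*

So for $r=1$, $J=2$, $\kappa\le4$ and $2\le\tau\le n^{1/30}$, the worst-case threshold lies between $(\tau/5)\log n$ and $24\tau\log n$ chains.

Finally, we allow dispersed starting values. The proof is in Appendix A.4.

**Theorem 4.** *Let Assumption 1 hold and let $J=2$. Start the chains independently from a distribution whose density $u_0$ with respect to $F$ satisfies $1/W\le u_0\le W$, where $W\ge2$. For $0<\delta<1$, put*
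$$
Z=(2W)^r\,\tau\,\delta^{-1}\log m .
$$
*There is an absolute constant $C$ such that, if $m\ge Z^C$, the law of the ensemble after any $t\ge Z^C$ sweeps is within $\delta$ of $F^m$ in total variation.*

*Remark 2.* After this burn-in, the probability of any event concerning the remaining output differs from its stationary value by at most $\delta$. Hence Corollary 1 continues to hold if, in addition, $\delta\to0$ and $m\ge Z^C$. The run length does not appear in $Z$.

## 3 Examples

### 3.1 Gaussian ensemble hit-and-run

Let $F$ be a nondegenerate normal distribution on $\mathbb R^d$ and take $r=2$. Let $K_y$ draw from $F$ restricted to the line through the current state with direction $y_1-y_2$, and stay put if $y_1=y_2$. The sampler is affine invariant, so we may take $F$ to be standard normal. The direction used by $\bar K$ is then uniform on the sphere.

A uniform direction is a random element of a random orthonormal basis. So $\bar K$ is an average of random-scan Gibbs samplers for $d$ independent coordinates. Each of these has norm $1-1/d$ on mean-zero functions, and hence Assumption 1 holds with $\tau=d$.

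Centered linear functions are eigenfunctions of $\bar K$ with eigenvalue $1-1/d$. For linear $h$ we obtain
$$
\Sigma=(2d-1)\mathrm{Var}_F(h),\qquad \kappa\le\sqrt3 .
$$
With $J=2$ and $p$ fixed, Corollary 1 applies to a stationary run when $b/d\to\infty$ and $m\ge48\,d\log(2n/d)$, whatever the covariance of the target.

For the bivariate target with unit variances and correlation $0.999$ studied by Gupta and Vats (2020), this gives $\Sigma_{11}=3$. Their Gibbs sampler has $\Sigma_{11}\approx1000$.

### 3.2 A reducible ensemble

Let $F$ be uniform on a finite group, take $r=1$, and let $K_y$ send $x$ to $xy$. This is a parallel form of the product replacement algorithm (Celler et al., 1995). Here $\bar K$ draws exactly from $F$, so $\tau=1$ and $\Sigma=\mathrm{Var}_F(h)$.

Take $J=2$ and $m\ge24\log(2n)$. For functions of bounded kurtosis, the $mn$ stationary outputs then give the same asymptotic error bars as $mn$ independent draws, uniformly over all finite groups. Yet for the group $\mathbb Z_2^d$ with $d>m$, the ensemble never leaves the span of its starting values. The conclusion therefore cannot be derived from ergodicity of the ensemble.

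### 3.3 A sampler that needs $\tau\log n$ chains

Let $\theta=1/\tau\le1/2$ and $\mathcal X=\{0,1\}\times\{-1,1\}$. Under $F$ the two coordinates are independent, the first Bernoulli$(\theta)$ and the second uniform. The kernel $K_y$ acts on them independently:

- The first coordinate is redrawn from its marginal if the companion's first coordinate is $1$, and is kept otherwise.
- The second coordinate is redrawn from its marginal with probability $\theta$.

The first rule is a mean-field version of the constraint of Fredrickson and Andersen (1984).

Let $h$ be the sum of the two coordinates. Under $\bar K$, each coordinate is redrawn independently with probability $\theta$, so Assumption 1 holds. Also $\Sigma=(2\tau-1)\mathrm{Var}_F(h)\ge\tau$ and $|h-\mu|\le2$, so $\kappa\le4$.

An ensemble in which some first coordinate equals $1$ can never reach the configuration in which all equal $0$. This shifts its long-run mean by an amount that is exponentially small in $m/\tau$, and a long enough run resolves the shift.

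Reducibility is inessential here. Mixing each $K_y$ with an exact draw from $F$, with probability $1/(mn^2)$, makes the ensemble uniformly ergodic and changes the coverage by at most $1/n$.

The example also shows that Theorem 4 needs the lower bound on $u_0$. Starting with every first coordinate equal to $0$ gives $u_0\le2$, and those coordinates never move.

## 4 Discussion

For the samplers considered here, the cost of treating interacting chains as independent is governed by the relaxation time of one averaged chain. The number of chains must exceed this time by a factor logarithmic in the run length, and in the worst case no smaller order will do.

Several questions remain. The constant in the threshold is not determined, and we do not claim that the rates in Theorems 1 and 2 are optimal. We have not tried to minimize the exponent in Theorem 4, and that theorem covers only two groups. Assumption 1 must be checked for each target and move, and the results do not provide a way to estimate $\tau$. Finally, Assumption 3 excludes samplers whose moves use a constant fraction of all the chains. The decomposition in Lemma 2 is still available for them, so what is missing is a replacement for the static bound in Lemma 1.

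## Appendix A. Preliminaries

Until Appendix A.3, Assumptions 1–3 are in force. We write $h$ for the centered scalar function $v^T(h-\mu)$, $\sigma$ for $\sigma_v$, and $\kappa$ for $\kappa_v$. An $F$-invariant kernel and its adjoint are contractions of $L^2(F)$ that preserve mean-zero functions.

Let $g=\sum_{s\ge0}\bar K^sh$, so that $h=g-\bar Kg$. Then
$$
\sigma^2=2\langle g,h\rangle-\|h\|^2=\|g\|^2-\|\bar Kg\|^2,\qquad \|g\|^2\le\tau\sigma^2,\qquad \sigma^2\le2\tau\|h\|^2 .\tag{2}
$$
In particular $\kappa\ge1/2$. Put $q=\lfloor m/(6r)\rfloor$ and $n_*=\min\{n,T\}$. Assumption 3 gives
$$
q\ge\frac m{12r},\qquad Jn_*\,e^{-q/(2\tau)}\le\tau ,\qquad \frac{r\tau}{m}\le1.\tag{3}
$$

Consider one group update. Let $\hat K$ be the average of $K_y$ over all ordered $r$-tuples of distinct outside chains. The outside chains are independent with law $F$. Given their states, the transitions $(X,X')$ of the chains in the group are independent with law $F(dx)\hat K(x,dx')$.

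We use Hoeffding's (1963) representation. Put the outside chains in a uniformly random order $\pi$ and read off $3q$ disjoint $r$-tuples. The average of a function over all tuples equals the $\pi$-expectation of its average over any $q$ of these. For each fixed $\pi$, the $3q$ tuples are independent with law $F^r$.

**Lemma 1.** *Let $\rho=(\hat K-\bar K)g$ and $B=I-\hat K\hat K^*$. Then $\mathrm E\|\rho\|^2\le\sigma^2/q$, and for every $\lambda>0$,*
$$
\mathrm E\langle\rho,(\lambda+B)^{-1}\rho\rangle\le\frac{\sigma^2}{q}\Big(8\tau+\frac{e^{-q/(2\tau)}}{\lambda}\Big).
$$

*Proof.* Call the tuples $Y_i,Y_i',Y_i''$, for $i\le q$. Set
$$
f_0=\frac1q\sum_{i=1}^q(K_{Y_i}-\bar K)g,\qquad M_i=\frac{K_{Y_i'}+K_{Y_i''}}2,\qquad B_i=I-M_iM_i^* .
$$
By independence and (2),
$$
\mathrm E\|f_0\|^2=\frac{\mathrm E\|K_{Y_1}g\|^2-\|\bar Kg\|^2}{q}\le\frac{\sigma^2}{q}.
$$
Since $\rho=\mathrm E_\pi f_0$, the first claim follows from Jensen's inequality.

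Let $\beta=1/(4\tau)$ and $w_i=\beta(1-\beta)^{i-1}$, so that $\sum_i w_i\le1$. Since $\mathrm E_\pi M_i=\hat K$, convexity gives $\mathrm E_\pi\langle f,B_if\rangle\le\langle f,Bf\rangle$ for each $f$. Hence
$$
\begin{aligned}
\langle\rho,(\lambda+B)^{-1}\rho\rangle
&=\sup_f\big\{2\langle\rho,f\rangle-\lambda\|f\|^2-\langle f,Bf\rangle\big\}\\
&\le\mathrm E_\pi\sup_f\Big\{2\langle f_0,f\rangle-\lambda\|f\|^2-\sum_iw_i\langle f,B_if\rangle\Big\}.
\end{aligned}
$$
As in the analysis of randomized projection methods (Strohmer and Vershynin, 2009), define $f_i=(I-B_i)f_{i-1}$. Then $f_0=f_q+\sum_iB_if_{i-1}$. Completing each square bounds the last supremum by
$$
\frac{\|f_q\|^2}{\lambda}+\sum_{i=1}^q\frac{\langle f_{i-1},B_if_{i-1}\rangle}{w_i}.\tag{4}
$$

For fixed mean-zero $f$,
$$
\mathrm E\|M_i^*f\|^2\le\tfrac12\|f\|^2+\tfrac12\|\bar K^*f\|^2\le(1-2\beta)\|f\|^2 .
$$
Also $0\preceq B_i\preceq I$, and $B_i$ is independent of the mean-zero function $f_{i-1}$. With $\alpha_i=\mathrm E\|f_i\|^2$ we get
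$$
2\beta\alpha_{i-1}\le\mathrm E\langle f_{i-1},B_if_{i-1}\rangle\le\alpha_{i-1}-\alpha_i .
$$
Thus $\alpha_i\le(1-2\beta)^i\alpha_0$, and in particular $\alpha_q\le e^{-q/(2\tau)}\alpha_0$. Summation by parts gives
$$
\sum_{i=1}^q\frac{\alpha_{i-1}-\alpha_i}{w_i}\le\frac{\alpha_0}\beta+\sum_{i=1}^{q-1}\frac{\alpha_i}{(1-\beta)^i}\le\frac{2\alpha_0}{\beta}=8\tau\alpha_0 .
$$
Taking expectations in (4) finishes the proof. ∎

### A.1 Martingale approximation

Order the individual updates by sweep, then by group, then by index. The *past* of an update consists of all states produced before it. Let $\hat K_{k,t}$ be the kernel $\hat K$ that takes $X_{k,t}$ to $X_{k,t+1}$, and set
$$
D_{k,t}=g(X_{k,t+1})-\hat K_{k,t}g(X_{k,t}),\qquad \rho_{k,t}=(\hat K_{k,t}-\bar K)g(X_{k,t}).
$$
The $D_{k,t}$ form a single martingale difference sequence, with $\mathrm ED_{k,t}^2=\sigma^2-\mathrm E\rho_{k,t}^2$. Moreover,
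$$
h(X_{k,t})=D_{k,t}+g(X_{k,t})-g(X_{k,t+1})+\rho_{k,t}.\tag{5}
$$

**Lemma 2.** *For any set $I$ of chains and any $\ell\le n$ consecutive times $t$,*
$$
\mathrm E\Big(\sum_{k\in I}\sum_t\big[h(X_{k,t})-D_{k,t}\big]\Big)^2\le C|I|\sigma^2\Big(\tau+\frac{\ell\tau}q\Big).
$$

*Proof.* The terms involving $g$ in (5) telescope. By (2), their sum has second moment at most $4|I|\tau\sigma^2$. It remains to bound $R=\sum_{k\in I}\sum_t\rho_{k,t}$.

Suppose first that $\ell\le n_*$, and put $\lambda=1/(J\ell)$. At each group update let $z=(\lambda+B)^{-1}\rho$. This function has mean zero and depends only on the outside chains. By Lemma 1 and (3),
$$
\mathrm E\big[\lambda\|z\|^2+\langle z,Bz\rangle\big]\le\mathcal H:=9\tau\sigma^2/q .
$$
For a transition $(X,X')$ in the group,
$$
\rho(X)=\underbrace{\hat K^*z(X')-\hat K\hat K^*z(X)}_{U^+}+\underbrace{z(X)-\hat K^*z(X')}_{U^-}+\lambda z(X).
$$
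We treat the three terms in turn.

The terms $U^+$ are martingale differences. Given the outside chains, each has second moment $\langle z,(I-B)Bz\rangle\le\langle z,Bz\rangle$. Their sum therefore has second moment at most $|I|\ell\mathcal H$.

Each $U^-$ has conditional mean zero given the state of the ensemble just after its group update. By the Markov property, it is orthogonal to the terms $U^-$ of all later group updates. Within one group update these terms are conditionally independent and centered, with second moment $\langle z,Bz\rangle$. Their sum also has second moment at most $|I|\ell\mathcal H$.

The terms $\lambda z(X)$ within one group update are conditionally independent and centered. Apply the Cauchy–Schwarz inequality over the $J\ell$ group updates. The second moment of their sum is at most $J\ell\cdot|I|\ell\cdot\lambda\mathcal H=|I|\ell\mathcal H$.

Hence $\mathrm ER^2\le9|I|\ell\mathcal H$.

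If $\ell>n_*$, then $n_*=T$. Split the times into blocks of length $T$, the last possibly shorter. The block sums $R_i$ are centered, and each obeys the bound just proved. For $i<j$, the blocks depend on states separated by $(j-i-1)T$ sweeps, so their correlation is at most $2^{-(j-i-1)}$ in absolute value. Therefore $\mathrm ER^2\le5\sum_i\mathrm ER_i^2\le45|I|\ell\mathcal H$. ∎

Let $V_{k,t}$ be the conditional variance of $D_{k,t}$ given its past.

**Lemma 3.** *If $h\in L^4(F)$, then $\mathrm ED_{k,t}^4\le C\tau\kappa^2\sigma^4$ and*
$$
\mathrm E\Big(\frac1{mn}\sum_{k=1}^m\sum_{t=1}^nV_{k,t}-\sigma^2\Big)^2\le\frac{C\tau\kappa^2\sigma^4}{q}.
$$

*Proof.* Let $\xi\sim F$ and $Y\sim F^r$ be independent, draw $\xi'\sim K_Y(\xi,\cdot)$, and put $\bar D=g(\xi')-\bar Kg(\xi)$. Then $\mathrm E[\bar D\mid\xi]=0$ and $\mathrm E\bar D^2=\sigma^2$.

The operator $f\mapsto\bar K^sf-\int f\,dF$ has norm at most $(1-1/\tau)^s$ on $L^2$ and at most $2$ on $L^\infty$. Riesz–Thorin interpolation and summation over $s$ give $\|g\|_4\le3\tau\|h\|_4$.

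Apply $(x+y)^4\ge x^4+4x^3y+y^4/3$ with $x=\bar Kg(\xi)$ and $y=\bar D$. Together with $(g-h)^4\ge g^4-4g^3h$, this gives
$$
\mathrm E\bar D^4\le3\big(\|g\|_4^4-\|g-h\|_4^4\big)\le12\|g\|_4^3\|h\|_4\le C\tau\kappa^2\sigma^4 .
$$
Each $D_{k,t}$ is a copy of $\bar D$ minus its conditional mean $\rho_{k,t}$, so $\mathrm ED_{k,t}^4\le16\,\mathrm E\bar D^4$.

Let $w(x,y)=\mathrm E[\bar D^2\mid\xi=x,Y=y]$ and $\bar w(x)=\int w(x,y)F^r(dy)$. Then $V_{k,t}=\hat w_{k,t}-\rho_{k,t}^2$, where $\hat w_{k,t}$ is the average of $w(X_{k,t},y)$ over the available tuples. Hoeffding's representation, applied conditionally on $X_{k,t}$, gives
$$
\mathrm E\big(\hat w_{k,t}-\bar w(X_{k,t})\big)^2\le\frac{\mathrm E\bar D^4}q,\qquad \mathrm E\rho_{k,t}^4\le\frac{3\,\mathrm E\bar D^4}{q^2}.
$$
For fixed $t$ the $X_{k,t}$ are independent. So $m^{-1}\sum_k\bar w(X_{k,t})$ has mean $\sigma^2$ and variance at most $\mathrm E\bar D^4/m$. The triangle inequality in $L^2$ completes the proof. ∎

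### A.2 Variance, central limit theorem and consistency of RBM

Write $\varepsilon_\ell=\sqrt{r\tau/m}+\sqrt{\tau/\ell}$. For $\ell\ge\tau$ we have $\varepsilon_\ell\le2$ and $\varepsilon_\ell\le2\eta_\ell$.

*Proof of Theorem 1.* The sum of the $D_{k,t}$ over $k\in I$ and $t\le n$ has second moment between $|I|n\sigma^2(1-1/q)$ and $|I|n\sigma^2$. By Lemma 2 and (3), it differs from the corresponding sum of $h(X_{k,t})$ by at most $C\varepsilon_n\sigma\sqrt{|I|n}$ in $L^2$. The claim follows. ∎

*Proof of Theorem 2.* We use the following case of the theorem of Haeusler (1988). For martingale differences $\zeta_i$ with conditional variances $s_i^2$,
$$
\sup_x\Big|\Pr\Big(\sum_i\zeta_i\le x\Big)-\Phi(x)\Big|\le C\Big(\sum_i\mathrm E\zeta_i^4+\mathrm E\Big(\sum_is_i^2-1\Big)^2\Big)^{1/5}.
$$
For the differences $D_{k,t}/(\sigma\sqrt{mn})$, Lemma 3 bounds the right side by $C(\kappa^2r\tau/m)^{1/5}$. By Lemma 2, the normalized remainder has $L^2$ norm at most $C\varepsilon_n$. Chebyshev's inequality at level $\varepsilon_n^{2/3}$ shows that adding it changes the distance to $\Phi$ by at most $C\varepsilon_n^{2/3}$. This proves the first claim, which is trivial when $\eta_n>1$.

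For the second claim, let $S_{k,l}$ and $M_{k,l}$ be the sums of $h(X_{k,t})$ and $D_{k,t}$ over batch $l$. Then
$$
v^T\hat\Sigma_Rv=\frac{am}{am-1}\left[\frac1{mn}\sum_{k,l}S_{k,l}^2-\frac1{am}\cdot\frac{\big(\sum_{k,l}S_{k,l}\big)^2}{mn}\right].\tag{6}
$$
By Theorem 1, the second term in brackets has expectation at most $C\sigma^2/(am)$. By Lemma 2, $\mathrm E|S_{k,l}^2-M_{k,l}^2|\le Cb\sigma^2\varepsilon_b$.

Let $N_{k,l}=M_{k,l}^2-\sum_tV_{k,t}$, where the sum runs over batch $l$. This equals the sum over the batch of
$$
2D_{k,t}\sum_{s<t}D_{k,s}+D_{k,t}^2-V_{k,t},
$$
with $s$ also restricted to the batch. These are martingale differences attached to distinct updates, so the $N_{k,l}$ are orthogonal.

Burkholder's inequality and Lemma 3 give $\mathrm EN_{k,l}^2\le Cb^2\tau\kappa^2\sigma^4$. Hence
$$
\mathrm E\Big(\frac1{mn}\sum_{k,l}N_{k,l}\Big)^2\le\frac{C\tau\kappa^2\sigma^4}{am}.
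$$
Combining this with the second bound of Lemma 3 shows that the first term in brackets in (6) is within $C\sigma^2\eta_b$ of $\sigma^2$ in $L^1$. The prefactor is $1+O(1/m)$, and the claim follows. ∎

*Proof of Corollary 1.* Replacing the vector function $h$ by $\Sigma^{-1/2}h$, we may assume $\Sigma=I_p$. Theorem 2 and the Cramér–Wold device give $\sqrt{mn}(\hat\mu-\mu)\to N_p(0,I_p)$ in distribution. Theorem 2 and polarization give $\hat\Sigma_R\to I_p$ in probability. Slutsky's theorem then yields the coverage.

For the last statement, $b/\tau\to\infty$ implies $n/\tau\to\infty$. Assumption 3 with $T=\infty$ then forces $r\tau/m\to0$. ∎

### A.3 Proof of Theorem 3

Use the sampler of Section 3.3 with $m=2N$. Let $A_1,A_2\in\{0,1\}^N$ be the first coordinates of the two groups, and let $\mathcal C=\{(A_1,A_2)\ne(0,0)\}$. A first coordinate can change only when a chain of the other group has first coordinate $1$. So both $\mathcal C$ and its complement are closed.

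We first show that on $\mathcal C$ one sweep has norm at most $1-1/T_*$ on mean-zero functions, where $T_*=40\tau^2m$. The second coordinates evolve independently of the first, with norm $1-\theta$, so it suffices to treat the first coordinates.

Let $P_1,P_2$ be the two group updates. They are self-adjoint and satisfy $0\preceq P_i\preceq I$. When $A_2\ne0$, $P_1$ redraws each entry of $A_1$ independently with probability at least $1/N$. Hence
$$
N\langle f,(I-P_1)f\rangle\ge\mathcal E_1:=\mathrm E\big[1_{\{A_2\ne0\}}\mathrm{Var}(f\mid A_2)\big],
$$
and symmetrically for $P_2$ and $\mathcal E_2$.

Let $f$ vanish off $\mathcal C$ and have mean zero and norm one. Let $(A_1',A_2')$ be an independent copy conditioned on $A_1'\ne0$ and $A_2'\ne0$. Each of these conditions has probability at least $\theta$. Passing through $(A_1',A_2)$ gives
$$
\mathrm E\Big[1_{\{A_2\ne0\}}\big(f(A_1,A_2)-f(A_1',A_2')\big)^2\Big]\le4\tau^2(\mathcal E_1+\mathcal E_2).
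$$
The same holds with $A_1\ne0$. The two left sides add up to at least $\|f\|^2=1$, so
$$
1\le8\tau^2N\,\langle f,(2I-P_1-P_2)f\rangle .\tag{7}
$$

Put $s=1-\|P_2P_1f\|^2$. Since $0\preceq P_i\preceq I$, each of
$$
\langle f,(I-P_1)f\rangle,\qquad \|f-P_1f\|^2,\qquad \langle P_1f,(I-P_2)P_1f\rangle
$$
is at most $s$. Thus $\langle f,(I-P_2)f\rangle\le4s$, and (7) gives $s\ge1/(20\tau^2m)$. This proves the bound on the norm, for either order of the groups. The same bound holds on the complement of $\mathcal C$, where only the second coordinates move.

The complement has probability $\omega=(1-\theta)^m\ge e^{-2m/\tau}$. The conditional mean $\mu'$ of $h$ is $\theta/(1-\omega)$ on $\mathcal C$ and $0$ on the complement. Since $\mu=\theta$, in both cases $|\mu'-\mu|\ge\theta\omega$.

Condition on the class. A sum of $\ell$ consecutive values of a function with variance at most $4$ then has variance at most $8T_*\ell$. Therefore
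$$
\mathrm E(\hat\mu-\mu')^2\le8T_*/n,\qquad \mathrm E\hat\Sigma_R\le16T_* .
$$
For the second bound we used that centering at $\mu'$ instead of $\hat\mu$ can only increase the sum of squares.

Coverage requires either $|\hat\mu-\mu'|\ge\theta\omega/2$ or $c^2\hat\Sigma_R/(mn)\ge\theta^2\omega^2/4$. By Markov's inequality, its probability is at most $C(1+c^2)T_*/(n\theta^2\omega^2)$, which is the stated bound. If $\tau\le n^{1/30}$ and $m\le(\tau/5)\log n$, this is $O(n^{-1/30}\log n)$. ∎

### A.4 Dispersed starting values

Let $m=2N$, and call one group update a *step*. A quantity is *polynomial* if it is at most $Z^{C'}$ for an absolute $C'$ that does not depend on the exponent $C$ in Theorem 4. We use $m\ge Z^C$ finitely many times, so $C$ can be fixed at the end.

All densities are taken with respect to products of $F$. Let $\phi_s$ be the density of the ensemble after $s$ steps, and write $\mathrm{Ent}(\phi)=\int\phi\log\phi$. Let $\mathcal D$ be the set of probability densities on $\mathcal X$ with values in $[1/W,W]$. For $u,v\in\mathcal D$, let $[u,v]$ be the product density with factor $u$ on the first group and $v$ on the second.

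If $u\in\mathcal D$, then $u_y=K_y^*u\in\mathcal D$, because $K_y$ preserves $F$. We take $u_y(x)$ to be jointly measurable.

The next lemma is needed for slightly more general systems. Each group may contain up to $2N$ chains, and companions are drawn from a fixed *pool* of at least $N-1$ chains in the other group.

**Lemma 4.** *There are polynomial quantities $s_0$ and $H\ge2\log m$ such that, in each such system, the following hold.*

1. *For every $s$, $\phi_s\le e^HR_s+\xi_s$, where $R_s$ is a probability mixture of densities $[u,v]$ with $u,v\in\mathcal D$, $\xi_s\ge0$, and $\int\xi_s\le3/m$.*
2. *For every $s\ge s_0$, $\mathrm{Ent}(\phi_s)\le H$.*

*Proof.* Set
$$
\gamma=\frac1{W^r\tau},\quad s_0=2\Big\lceil\frac{\log(Wm)}\gamma\Big\rceil,\quad L=3s_0,\quad q'=\Big\lfloor\frac{N-1}{rL}\Big\rfloor,\quad A=4r^2W^4L .
$$
For $m\ge Z^C$ we have $q'\ge N/(2rL)$.

*One step.* Start from $[u,v]$ and update the first group. Given the second group, the updated chains are independent with density $\hat u$, the average of $u_y$ over tuples from the pool.

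Put the pool in a uniformly random order $\pi$ and read off $L$ blocks, each consisting of $q'$ disjoint tuples. Let $u_{\pi,j}$ be the average of $u_y$ over block $j$. Then $\mathrm E_\pi u_{\pi,j}=\hat u$. Two independently chosen tuples intersect with probability at most $r^2/(N-1)$. So, for every $x$,
$$
\mathrm{Var}_\pi\,u_{\pi,j}(x)\le\frac{W^2}{q'}+\frac{W^2r^2}{N-1}\le\frac{2rW^2}{q'} .
$$
Taylor's theorem on $[1/W,W]$ gives $\log\hat u(x)\le\mathrm E_\pi\log u_{\pi,j}(x)+rW^4/q'$.

Let $G_{\pi,j}=\prod_ku_{\pi,j}(x_k)$, where the product runs over the updated group. Summing the last inequality over that group gives
$$
\prod_k\hat u(x_k)\le e^A\,\Gamma,\qquad \Gamma=\exp\big(\mathrm E_\pi\log G_{\pi,1}\big).
$$
By symmetry and Jensen's inequality, $\Gamma^L\le\mathrm E_\pi\prod_{j=1}^LG_{\pi,j}$. The blocks are disjoint, so integrating $\Gamma^L$ over the second group against its product density gives at most $\bar G^L$. Here
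$$
\bar G=\mathrm E\prod_ku'(x_k),\qquad u'=\frac1{q'}\sum_{i=1}^{q'}u_{Y_i},\tag{8}
$$
and the $Y_i$ are fresh independent draws from $(vF)^r$.

Now use $\Gamma\le e^A\bar G+\Gamma^L/(e^A\bar G)^{L-1}$. The density after the step is at most $e^{2A}\,\mathrm E[u',v]$ plus a nonnegative remainder of integral at most $e^{2A-AL}$.

*Iteration.* Let $(u_s,v_s)$ be the random sequence obtained by starting from $(u_0,u_0)$ and applying (8) to the two groups alternately. Since steps are linear and preserve integrals, for $s\le s_0$ we obtain
$$
\phi_s\le e^{2As}\,\mathrm E[u_s,v_s]+\xi_s,\qquad \int\xi_s\le s_0e^{-As_0}\le\frac1m .\tag{9}
$$

*Contraction.* Since $(vF)^r\ge W^{-r}F^r$, the operator $\mathrm EK_{Y_1}^*$ has norm at most $1-\gamma$ on mean-zero functions. By Pinelis (1994, Theorem 3.5), an average of $q'$ independent centered Hilbert-space variables with norms at most $c$ exceeds $x$ in norm with probability at most $2e^{-q'x^2/(2c^2)}$. Taking $c=2\|u-1\|$ and $x=\gamma\|u-1\|/2$ shows that
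$$
\|u'-1\|\le(1-\gamma/2)\|u-1\|
$$
except with probability $2e^{-q'\gamma^2/32}$.

If this contraction occurs at all $s_0$ steps, then $\|u_{s_0}-1\|^2$ and $\|v_{s_0}-1\|^2$ are at most $1/m$. There are at most $2m$ chains, so $[u_{s_0},v_{s_0}]$ then has $L^2$ norm at most $e$. The remaining sequences contribute at most $2s_0e^{2As_0-q'\gamma^2/32}$ to the integral of the right side of (9). This is at most $1/m$ when $m\ge Z^C$.

Put $H_0=4As_0+2+2\log m$. The set $\{\phi_{s_0}>e^{H_0}\}$ has reference measure at most $e^{-H_0}$. By the Cauchy–Schwarz inequality, its probability under $\phi_{s_0}$ is at most
$$
e^{2As_0+1-H_0/2}+\frac2m=\frac3m .
$$
So $\phi_{s_0}$ is at most $e^{H_0}$ plus a remainder of integral $3/m$. This persists at later times, by invariance.

Finally, $\phi_{s_0}\le W^{2m}$, so $\mathrm{Ent}(\phi_{s_0})\le H:=H_0+6\log W$. Entropy does not increase under a step. Both claims follow. ∎

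We now return to the original system. Let $\mathrm E_l$ denote integration of coordinate $l$ against $F$.

**Lemma 5.** *For every $s\ge s_0$ and every chain $l$,*
$$
\big\|\sqrt{\phi_s}-\mathrm E_l\sqrt{\phi_s}\big\|^2\le(s+1)\,Z^{C'}N^{-1/2}.
$$

*Proof.* We first show that removing one chain from the pool for one step has little effect.

Consider any step, with output $X'$. For each chain $l$ in the pool, let $I_l$ indicate that no chain chooses $l$ as a companion. Let $p_0=\mathrm EI_l=(1-r/N)^N$, so that $p_0\ge e^{-r}(1-r^2/N)$. Conditioning on $I_l=1$ is the same as removing $l$ from the pool.

Let $\Delta$ be the total variation distance between the conditioned and unconditioned laws of $X'$. By exchangeability it does not depend on $l$. There are therefore fixed sets $\mathcal A_l$ such that
$$
p_0\Delta=\mathrm ES,\qquad S=\frac1N\sum_l(I_l-p_0)1_{\mathcal A_l}(X')\le1 .
$$

We bound $S$ when the input has a density $[u,v]$, with the first group being updated. Given $X'$, the tuples chosen by different chains are independent. Chain $k$ has chosen $l$ with conditional probability
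$$
p_l(X_k')=\frac{\sum_{\text{tuples containing }l}u_y(X_k')}{\sum_{\text{all tuples}}u_y(X_k')}\le\frac{W^2r}N .
$$
Given the pool, the variables $p_l(X_k')$ are independent over $k$ and have mean $r/N$.

Put $\eta=2rW^2\sqrt{H/N}\le1$. By Hoeffding's inequality, $\sum_kp_l(X_k')\ge r-\eta$ for all $l$, except with probability $Ne^{-2H}$. On that event,
$$
\mathrm E[I_l\mid X']\le e^{-r+\eta}\le p_0+\eta+r^2/N .
$$
Changing one chain's tuple changes $S$ by at most $2r/N$. So McDiarmid's (1989) inequality gives $S\le\mathrm E[S\mid X']+\eta$, except with probability $e^{-2H}$. Hence
$$
\Pr\big(S>2\eta+r^2/N\big)\le(N+1)e^{-2H}.
$$

Part 1 of Lemma 4 transfers this bound to the true input law. It gives $\mathrm ES\le2\eta+r^2/N+4/m$. Thus $\Delta\le Z^{C'}N^{-1/2}$, uniformly over the steps.

Now fix $l$. Compare the system in which $l$ is removed from the pool from step $i$ onward with the one in which it is removed from step $i+1$ onward. Both have the true law before step $i$, and both use the same kernels after it. Summing over $i$ shows that $\phi_s$ is within $sZ^{C'}N^{-1/2}$, in total variation, of the system in which $l$ is never consulted.

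Add to that system $N-1$ further chains in the group of $l$, also never consulted. They do not affect the others. By part 2 of Lemma 4, the enlarged system has entropy at most $H$. Its $N$ unconsulted chains are exchangeable, and the reference measure is a product. By the chain rule, the conditional law of chain $l$ given the consulted chains has expected relative entropy at most $H/N$ with respect to $F$.

Pinsker's inequality now gives a density $\tilde\phi$ that does not depend on coordinate $l$ and satisfies
$$
\|\phi_s-\tilde\phi\|_1\le(s+1)Z^{C'}N^{-1/2}.
$$
Since $\mathrm E_l$ is an orthogonal projection,
$$
\big\|\sqrt{\phi_s}-\mathrm E_l\sqrt{\phi_s}\big\|^2\le\big\|\sqrt{\phi_s}-\sqrt{\tilde\phi}\big\|^2\le\|\phi_s-\tilde\phi\|_1 .\qquad∎
$$

*Proof of Theorem 4.* Put $s_1=\lceil32\tau H/\delta^2\rceil$ and consider $s_0\le s\le s_0+2s_1$. For these $s$, the bound in Lemma 5 is at most some $\zeta\le Z^{C'}N^{-1/2}$.

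Let $P$ be the next step, and let $\mathrm E_{\rm u}$ integrate out the group being updated. Write
$$
\psi=\sqrt{\phi_s},\qquad \psi^\circ=\psi-\mathrm E_{\rm u}\psi .
$$
We have $\phi_{s+1}=P^*\phi_s$. The entropy of a nonnegative function is at least the variance of its square root. Applying this under each measure $P^*(x,\cdot)$ and integrating gives the inequality of Miclo (1997),
$$
\mathrm{Ent}(\phi_s)-\mathrm{Ent}(\phi_{s+1})\ge\|\psi\|^2-\|P^*\psi\|^2=\|\psi^\circ\|^2-\|P^*\psi^\circ\|^2 .\tag{10}
$$

We next bound $\|P^*\psi^\circ\|$. For $f$ with $\mathrm E_{\rm u}f=0$, write $f=\sum_kf_k$ as the sum of its martingale differences in the updated coordinates, conditionally on the pool. For a tuple $c$ from the pool with states $y$, define
$$
Q_cf=\sum_k(K_y^*)_kf_k ,
$$
where the subscript indicates the coordinate on which the kernel acts. Define $\bar Q$ in the same way with $\bar K^*$. The summands are orthogonal, so $\|Q_c\|\le1$ and $\|\bar Q\|\le1-1/\tau$.

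Let $\hat Q$ be the average of $Q_c$ over $c$. The operator $P^*$ applies $\hat K^*$ to every updated coordinate and preserves the orthogonality of the $f_k$. Hence $\|P^*f\|\le\|\hat Qf\|$.

Expand $\|(\hat Q-\bar Q)\psi^\circ\|^2$ as an average over pairs $(c,c')$ of
$$
\big\langle(Q_c-\bar Q)\psi^\circ,\,(Q_{c'}-\bar Q)\psi^\circ\big\rangle .
$$
Intersecting pairs contribute at most $4r^2/N$ to the average. For a disjoint pair, the inner product vanishes if $\psi^\circ$ is replaced by its integral over the coordinates in $c\cup c'$. By Lemma 5, this replacement moves $\psi^\circ$ by at most $\sqrt{2r\zeta}$ in $L^2$. Therefore
$$
\|(\hat Q-\bar Q)\psi^\circ\|^2\le\frac{4r^2}N+8\sqrt{2r\zeta}\le\Big(\frac{\delta^2}{32\tau}\Big)^2
$$
when $m\ge Z^C$. It follows that $\|P^*\psi^\circ\|\le(1-1/\tau)\|\psi^\circ\|+\delta^2/(32\tau)$.

Using also $\|P^*\psi^\circ\|\le\|\psi^\circ\|\le1$ in (10), we obtain
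$$
\mathrm{Ent}(\phi_s)-\mathrm{Ent}(\phi_{s+1})\ge\frac{\|\psi^\circ\|^2}\tau-\frac{\delta^2}{32\tau}.
$$

The total entropy available after step $s_0$ is at most $H$. So among the next $s_1$ disjoint pairs of consecutive steps, one pair loses at most $\delta^2/(32\tau)$. At both steps of that pair, $\|\psi^\circ\|\le\delta/4$, and hence
$$
\|\phi-\mathrm E_{\rm u}\phi\|_1\le2\|\psi^2-(\mathrm E_{\rm u}\psi)^2\|_1\le4\|\psi^\circ\|\le\delta .
$$

Suppose the pair starts at $s$. Let $\mathrm E'$ and $\mathrm E''$ integrate out the groups updated at its first and second steps. The first step fixes $\mathrm E'\phi_s$, so $\|\phi_{s+1}-\mathrm E'\phi_s\|_1\le\delta$. Applying $\mathrm E''$ gives $\|\mathrm E''\phi_{s+1}-1\|_1\le\delta$. We also have $\|\phi_{s+1}-\mathrm E''\phi_{s+1}\|_1\le\delta$.

Thus $\|\phi_{s+1}-1\|_1\le2\delta$, so the total variation distance to $F^m$ is at most $\delta$. This distance does not increase with further steps, and $s_0+2s_1$ is polynomial. ∎
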